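# Bounded Degree Spanning Trees by Exchanging Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a graph with rational edge costs have a spanning tree of maximum degree at most $k$. Goemans proved that one can find, in polynomial time, a spanning tree of maximum degree at most $k+2$ that costs no more than any spanning tree of maximum degree at most $k$. We give a short proof of this theorem. It keeps the iterative relaxation scheme of Singh and Lau, but replaces the structure theory of the linear program by an exchange of two edges between two trees. It uses no inequality description of the spanning tree polytope, no uncrossing, no laminar family or chain, and no matroid intersection. The only quoted result, needed only for the running time, is that the linear programs can be solved efficiently. A few more lines give the bound $k+1$ of Singh and Lau.

## 1 Introduction

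An instance of the Minimum Bounded Degree Spanning Tree problem consists of a loopless graph $G=(V,E)$ on $n$ vertices, costs $c:E\to\mathbb{Q}$ of arbitrary sign, and an integer $k\ge 2$. Let $OPT(k)$ be the least cost of a spanning tree with all degrees at most $k$. We assume that such a tree exists. Our purpose is to give a simpler proof of the following theorem.

**Theorem 1 (Goemans [10]).** *A spanning tree of maximum degree at most $k+2$ and cost at most $OPT(k)$ can be found in polynomial time.*

Without costs, Fürer and Raghavachari [9] had obtained degree $k+1$ by local search. Goemans proves Theorem 1 by showing that an extreme point of a linear relaxation has sparse support, orienting the support, and applying matroid intersection. Singh and Lau [16] lowered the bound to $k+1$ by iterative relaxation, an extension of Jain's method [13]. Bansal, Khandekar and Nagarajan [1] simplified their counting argument, and Király, Lau and Singh [14] treated general matroids. The simplest proofs we know are those of this line of work, as presented in [15, Chapter 4] and [17, Section 11.2].

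All of these proofs for the problem with costs analyze an extreme point through its tight constraints. In the version for graphs, one

1. describes the spanning tree polytope by exponentially many inequalities;
2. shows that intersecting tight sets can be uncrossed;
3. shows that a maximal laminar family of tight sets spans all the others;
4. bounds the size of a laminar family and compares ranks.

The version for matroids uses a chain in place of the laminar family. We dispense with all four steps.

The idea is to look at the trees that make up a fractional solution $x$, and not at the constraints that $x$ satisfies. Fix one of these trees, $T$. Each of the $q$ edges of the support outside $T$ lies in another of the trees, and can be traded between the two for an edge of $T$. This gives $q$ independent directions in which $x$ can move both forwards and backwards. On the other hand, at most $2q/3$ vertices can exceed their fractional degree by 3 or more in the support. If only such vertices are constrained and $q\ge1$, some combination of the directions preserves all the constraints, and $x$ is not extreme.

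To state the algorithm, let $P\subseteq\mathbb{R}^E$ be the convex hull of the characteristic vectors $\chi(T)$ of the spanning trees of $G$. Write $\delta(v)$ for the set of edges at $v$, $x(F)=\sum_{e\in F}x_e$, and $c(x)=\sum_e c_ex_e$. For $H\subseteq E$, call $v$ *heavy in $H$* if $\deg_H(v)\ge k+3$, and put

$$Q(H)=\{x\in P:\ x_e=0\text{ for all }e\notin H,\quad x(\delta(v))\le k\text{ for all }v\text{ heavy in }H\}.$$

> 1. Set $H:=E$.
> 2. While $|H|\ge n$, replace $H$ by the support of a minimum cost extreme point of $Q(H)$.
> 3. Return $H$.
>
> **Figure 1.** The algorithm.

Several ingredients come from earlier work. The algorithm is a streamlined form of iterative relaxation [16], and dropping a constraint once it can no longer be badly violated goes back to Beck and Fiala [2]. Our degree count is the one in [1]. The exchange is the graphic case of symmetric basis exchange [3], and it is the basic move of swap rounding [4]; simultaneous exchanges appear in [7] for strongly base-orderable matroids. The lower bound $q$ on the number of directions is not a new fact either. It is what steps 1–4 establish, and it also follows from the face structure of base polyhedra [8]. Our contribution is to obtain it directly from one exchange, which leaves a proof with no structure theory in it. We have not found this proof in the literature.

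Section 2 is the complete proof of Theorem 1. The remaining sections are supplements. Section 3 recovers Goemans's extension to upper and lower degree bounds, and Section 4 reaches $k+1$. Section 5 shows that the exchange also replaces uncrossing in the analysis of Goemans's own algorithm.

## 2 The Main Result and its Proof

**Free Directions.** Call $z\in\mathbb{R}^E$ *free* at a point $x\in P$ if $x+\varepsilon z$ and $x-\varepsilon z$ both lie in $P$ for some $\varepsilon>0$. Since $P$ is convex, the free vectors form a linear space $D(x)$. Every point of $P$ lies in $[0,1]^E$ and has coordinate sum $n-1$, so every $z\in D(x)$ satisfies

$$z(E)=0,\qquad z_e=0\ \text{ whenever }x_e\in\{0,1\}. \tag{1}$$

We write $\chi(e)$ for the unit vector of an edge $e$.

**Lemma 2.** *Let $x$ be a convex combination of spanning trees in which $T$ and $T'$ have positive weight, and let $e\in T'\setminus T$. There is an edge $f\in T\setminus T'$ such that $T+e-f$ and $T'-e+f$ are spanning trees and $\chi(e)-\chi(f)$ is free at $x$.*

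*Proof.* The forest $T'-e$ has two components. The path in $T$ between the ends of $e$ contains an edge $f$ joining these components. Then $f\in T\setminus T'$, and both $T+e-f$ and $T'-e+f$ are spanning trees. Moving a small weight $\varepsilon$ from $T$ to $T+e-f$ adds $\varepsilon(\chi(e)-\chi(f))$ to $x$. Moving it instead from $T'$ to $T'-e+f$ subtracts the same vector. □

**Every Round Deletes an Edge.**

**Lemma 3.** *If $|H|\ge n$, then every extreme point of $Q(H)$ vanishes on some edge of $H$.*

*Proof.* Let $x\in Q(H)$ be positive on all of $H$. We show that $x$ is not extreme. Let $W$ be the set of heavy vertices, and let $q=|H|-(n-1)\ge1$.

*There are at least $q$ free directions.* Write $x$ as a convex combination of spanning trees and fix one tree $T$ of positive weight. Each of the $q$ edges $e\in H\setminus T$ lies in some tree of positive weight, so Lemma 2 gives a free vector $\chi(e)-\chi(f)$ with $f\in T$. On the coordinates outside $T$, these $q$ vectors are distinct unit vectors. Hence $\dim D(x)\ge q$.

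*There are fewer than $q$ heavy vertices.* Since $x(E)=n-1$,

$$\sum_{v\in V}\bigl(\deg_H(v)-x(\delta(v))\bigr)=2|H|-2(n-1)=2q. \tag{2}$$

Every term is nonnegative, and the term of a heavy vertex is at least 3. Hence $|W|\le 2q/3<q$.

It follows that the equations

$$z(\delta(v))=0\qquad(v\in W) \tag{3}$$

have a nonzero solution $z\in D(x)$. By (1), $z$ vanishes outside $H$. Thus $x+\varepsilon z$ and $x-\varepsilon z$ both lie in $Q(H)$ for small $\varepsilon>0$, and $x$ is not extreme. □

**Analysis.** We claim that, throughout the algorithm, $Q(H)$ contains a point of cost at most $OPT(k)$. At the start, an optimum tree is such a point. In each round, the chosen point $x$ therefore costs at most $OPT(k)$. It also belongs to $Q(H)$ for the new $H$, because deleting edges creates no heavy vertex. This proves the claim.

By Lemma 3, the algorithm stops after at most $|E|-n+1$ rounds. At that time $|H|\le n-1$ and $Q(H)\neq\emptyset$, so $H$ is a spanning tree and $Q(H)=\{\chi(H)\}$. Hence $H$ costs at most $OPT(k)$. A heavy vertex would satisfy $k+3\le\deg_H(v)\le k$, so all degrees are at most $k+2$.

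**Running Time.** We use the theorem of Grötschel, Lovász and Schrijver [11, Theorem 6.4.9 and Section 6.5]. For rational polytopes whose vertices, or whose defining inequalities, each have polynomial encoding length, linear optimization and separation are polynomial-time equivalent, and either one yields an optimal extreme point.

Optimizing over the $0/1$ polytope $P$ is the minimum spanning tree problem, so we can separate over $P$. The polytope $Q(H)$ has at most $|E|+n$ further constraints, which we check one by one. Each round thus takes polynomial time, and Theorem 1 is proved. □

**Remarks.** The proof applies unchanged if every vertex $v$ has its own integer bound $k_v$. It also shows that the output costs at most $c(y)$ for every $y\in P$ with $y(\delta(v))\le k$ for all $v$, since any such $y$ can start the induction in place of the optimum tree.

## 3 Upper and Lower Degree Bounds

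The same argument gives Theorem 11 of [10]. Singh and Lau [16] improve the 2 below to 1, which we do not reprove. The count is similar to the one in [14].

**Theorem 4 ([10]).** *Let $l,u:V\to\mathbb{N}$, and suppose that some spanning tree has degree between $l(v)$ and $u(v)$ at every vertex $v$. In polynomial time one can find a spanning tree that costs no more than any such tree and has degree between $l(v)-2$ and $u(v)+2$ at every $v$.*

*Proof.* For $x\in P$, let $R(x)=\{e:0<x_e<1\}$. We first show that

$$\dim D(x)\ge |R(x)|/2. \tag{4}$$

Fix a representation of $x$ and a tree $T$ of positive weight in it. As in Lemma 3, $\dim D(x)\ge|R(x)\setminus T|$. Each $e\in R(x)\cap T$ is missing from some tree $T'$ of positive weight. Lemma 2, with the two trees interchanged, gives a free vector $\chi(e)-\chi(f)$ with $f\notin T$. These vectors are independent, so also $\dim D(x)\ge|R(x)\cap T|$. This proves (4).

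Let $W(x)$ be the set of vertices meeting at least four edges of $R(x)$. Start with a cheapest $x\in P$ satisfying $l(v)\le x(\delta(v))\le u(v)$ for all $v$. While $R(x)\ne\emptyset$, replace $x$ by a minimum cost extreme point of

$$\{y\in P:\ y_e=x_e\text{ for }e\notin R(x),\quad l(v)\le y(\delta(v))\le u(v)\text{ for }v\in W(x)\}.$$

The sets $R(x)$ and $W(x)$ never grow. So the current point is always feasible for the next program, and the cost never increases.

Suppose that a round produces an extreme point $y$ with $R(y)=R(x)=R\neq\emptyset$, and put $W=W(x)$. Counting ends of edges gives $4|W|\le2|R|$, so $|W|\le\dim D(y)$ by (4). If equality holds, every edge of $R$ has both ends in $W$. By (1), the left sides of (3) then sum to $2z(E)=0$ on $D(y)$, so one equation is redundant. In either case (3) has a nonzero solution in $D(y)$, contradicting the extremality of $y$. Hence $R(x)$ shrinks in every round, and we reach a spanning tree after at most $|E|$ rounds. Each round takes polynomial time, as in Section 2.

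Finally, fix $v$ and take the first iterate $x$ with $v\notin W(x)$. This iterate satisfies both bounds at $v$. Afterwards at most three coordinates in $\delta(v)$ change, each by less than 1 in total. The final degree is therefore an integer strictly between $l(v)-3$ and $u(v)+3$. □

## 4 Reaching $k+1$

The count in Lemma 3 has room to spare, and using it gives the bound conjectured in [10] and proved in [16].

**Theorem 5 ([16]).** *If "heavy" is redefined to mean $\deg_H(v)\ge k+2$, the algorithm in Figure 1 returns in polynomial time a spanning tree of maximum degree at most $k+1$ and cost at most $OPT(k)$.*

*Proof.* We need only check that (3) still has a nonzero solution in $D(x)$. Now (2) gives $|W|\le q$, and the only new case is $|W|=q$. In this case the terms of (2) outside $W$ are zero, so every edge of $H$ with an end outside $W$ has $x_e=1$. By (1), every $z\in D(x)$ is supported on edges with both ends in $W$, and

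$$\sum_{v\in W}z(\delta(v))=2z(E)=0.$$

So one of the $q$ equations is redundant, while $\dim D(x)\ge q$. □

## 5 The Original Algorithm

Goemans states his theorem for a particular algorithm. It computes a minimum cost extreme point $x^*$ of

$$Q^*=\{x\in P:\ x(\delta(v))\le k\text{ for all }v\in V\},$$

where $P$ is given by Edmonds's inequalities [6]. It orients the support $E^*$ of $x^*$ so that all indegrees are at most 2. It then returns a cheapest spanning tree in $E^*$ with all outdegrees at most $k$.

The heart of his analysis is that $E^*$ is sparse on every set of vertices. This too follows from Lemma 2. Let $E^*(U)$ denote the set of edges of $E^*$ with both ends in $U$.

**Theorem 6 (cf. [10, Theorems 5 and 6]).** *If $E^*$ is the support of an extreme point $x^*$ of $Q^*$, then $|E^*(U)|\le2|U|-2$ for every nonempty $U\subseteq V$.*

*Proof.* Among the trees that have positive weight in some representation of $x^*$, choose $T$ with the most edges inside $U$, and fix such a representation. For $e\in E^*(U)\setminus T$, take a tree $T'\ni e$ of positive weight and the edge $f$ given by Lemma 2. Making both weight transfers from that lemma at once leaves $x^*$ unchanged and gives $T+e-f$ positive weight. By the choice of $T$, the edge $f$ lies inside $U$.

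We thus obtain a space of free vectors of dimension $|E^*(U)\setminus T|$, all supported inside $U$. On this space, the equations $z(\delta(v))=0$ are trivial for $v\notin U$, and those for $v\in U$ sum to zero. Together they have rank at most $|U|-1$. Since $x^*$ is extreme, they have no nonzero solution, so $|E^*(U)\setminus T|\le|U|-1$. The tree $T$ itself has at most $|U|-1$ edges inside $U$. □

The rest is as in [10]. A graph in which every vertex set $U$ spans at most $2|U|$ edges has an orientation with indegrees at most 2 [12], and one can be found by bipartite matching. The outdegree bounds define a partition matroid. By Edmonds's matroid intersection theorem [5], the points of $P$ that are supported on $E^*$ and obey these bounds are exactly the convex combinations of spanning trees that do so, and a cheapest such tree can be found in polynomial time. Since $x^*$ is one of these points, the returned tree costs at most $c(x^*)\le OPT(k)$. Its degrees are at most $k+2$.

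## References

[1] N. Bansal, R. Khandekar and V. Nagarajan, "Additive Guarantees for Degree-Bounded Directed Network Design", *SIAM Journal on Computing*, 39, 1413–1431 (2009).

[2] J. Beck and T. Fiala, "'Integer-Making' Theorems", *Discrete Applied Mathematics*, 3, 1–8 (1981).

[3] R.A. Brualdi, "Comments on Bases in Dependence Structures", *Bulletin of the Australian Mathematical Society*, 1, 161–167 (1969).

[4] C. Chekuri, J. Vondrák and R. Zenklusen, "Dependent Randomized Rounding via Exchange Properties of Combinatorial Structures", *Proceedings of FOCS*, 575–584 (2010). See also arXiv:0909.4348.

[5] J. Edmonds, "Matroid Intersection", *Annals of Discrete Mathematics*, 4, 39–49 (1979).

[6] J. Edmonds, "Matroids and the Greedy Algorithm", *Mathematical Programming*, 1, 127–136 (1971).

[7] E. Ercan, "Vector Balancing in Convex Order", arXiv:2609.38228 (2026).

[8] S. Fujishige, *Submodular Functions and Optimization*, second edition, Elsevier, 2005.

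[9] M. Fürer and B. Raghavachari, "Approximating the Minimum-Degree Steiner Tree to Within One of Optimal", *Journal of Algorithms*, 17, 409–423 (1994).

[10] M.X. Goemans, "Minimum Bounded Degree Spanning Trees", *Proceedings of FOCS*, 273–282 (2006).

[11] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[12] S.L. Hakimi, "On the Degrees of the Vertices of a Directed Graph", *Journal of the Franklin Institute*, 279 (1965).

[13] K. Jain, "A Factor 2 Approximation Algorithm for the Generalized Steiner Network Problem", *Combinatorica*, 21, 39–60 (2001).

[14] T. Király, L.C. Lau and M. Singh, "Degree Bounded Matroids and Submodular Flows", *Combinatorica*, 32, 703–720 (2012).

[15] L.C. Lau, R. Ravi and M. Singh, *Iterative Methods in Combinatorial Optimization*, Cambridge University Press, 2011.

[16] M. Singh and L.C. Lau, "Approximating Minimum Bounded Degree Spanning Trees to Within One of Optimal", *Journal of the ACM*, 62 (2015). Preliminary version in STOC 2007.

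[17] D.P. Williamson and D.B. Shmoys, *The Design of Approximation Algorithms*, Cambridge University Press, 2011.
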